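\documentclass[orivec]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{When do the two nuclear norms of a tensor agree?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two different norms are called the nuclear norm of a tensor: the average of the nuclear norms of its matricizations, and the dual of the operator norm. They agree on orthogonally decomposable tensors. We prove a converse which is stable uniformly in the dimensions. If the ratio of the two norms is at least $1-\varepsilon$ for a tensor of order $D\ge3$, then this tensor is within relative distance $70D\sqrt\varepsilon$ of an orthogonally decomposable one, in the larger norm. The exponent is optimal. For cubic tensors of order three, we also show that a ratio exceeding $2\sqrt2/3$ by a fixed margin forces a dimension-free correlation with an orthogonally decomposable tensor, and that $2\sqrt2/3$ cannot be lowered.
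\end{abstract}

\section{Introduction}

\subsection{Background}

Convex methods for low rank tensor recovery rely on an extension of the matrix nuclear norm, and two extensions are in common use. The first, written $\|\cdot\|_*$ here, averages the nuclear norms of the matricizations. It is a function of the singular spectrum and is easy to compute. The second is the projective norm $\|\cdot\|_\pi$. It is dual to the operator norm and is NP-hard to compute \cite{FL}. Chr\'etien and Wei \cite{CW} study the recovery of orthogonally decomposable (ODEC) tensors using $\|\cdot\|_*$ together with the operator norm. On these tensors the two nuclear norms coincide, although they differ in general \cite{CWsensing}. This suggests the converse question: must a tensor on which the two norms agree, or nearly agree, be ODEC or nearly so?

The closest earlier result is due to Hu \cite{Hu}. He proved that $\|\cdot\|_*\le\|\cdot\|_\pi$, a reverse inequality with a factor growing with the dimensions, and a sufficient condition for one matricization to attain the projective norm. ODEC tensors have been characterized by polynomial equations \cite{BDHR}. Their perturbation theory, which covers tensors whose factor matrices are assumed to be close to isometries, is developed in \cite{AY}. We know of no result that deduces approximate orthogonality from the ratio of the two norms.

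The purpose of this paper is to answer the question with bounds that do not depend on the dimensions. Theorem \ref{thm:stab} shows that the norms agree exactly on ODEC tensors, and gives the optimal rate of stability in every order and format. Theorem \ref{thm:thr} identifies, for cubic tensors of order three, the ratio at which correlation with ODEC tensors first becomes unavoidable. We then apply both results to compare the two corresponding recovery programs.

\subsection{Notations}

Tensors are elements of $\R^{n_1\times\cdots\times n_D}$ with $D\ge3$, and $\langle\cdot,\cdot\rangle$ is the entrywise scalar product. Mode indices are read modulo $D$. The mode-$d$ matricization $\X_{(d)}$ is the matrix with $n_d$ rows, each of which is a slice of $\X$ viewed as a vector of $Z_d=\bigotimes_{e\ne d}\R^{n_e}$. Its singular values, in decreasing order, form the vector $\sigma^{(d)}(\X)$.

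We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix, $\|\cdot\|_{S_1}$ for the matrix nuclear norm, and $\preceq$ for the semidefinite order. The following consequence of the singular value decomposition will be used twice. If $r\le n$, a linear function on the $n\times r$ matrices of norm at most one attains its maximum at a matrix with orthonormal columns.

\section{Basics on the nuclear norms}

\subsection{The two norms}

An \emph{atom} is a tuple $x=(u^{(1)},\dots,u^{(D)})$ of unit vectors $u^{(d)}=u^{(d)}(x)\in\R^{n_d}$. We put $z^{(d)}(x)=\bigotimes_{e\ne d}u^{(e)}(x)\in Z_d$. The norms under study are
\[
\|\X\|_*=\frac1D\sum_{d=1}^D\|\X_{(d)}\|_{S_1},\qquad
\|\X\|_\pi=\min\Big\{\sum_x m_x\ :\ \X=\sum_x m_x\,u^{(1)}(x)\otimes\cdots\otimes u^{(D)}(x)\Big\},
\]
where the sums run over finitely many atoms and $m_x>0$. The minimum is attained \cite{FL}. Thus, when $\|\X\|_\pi=1$, there is a random atom taking finitely many values such that
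\begin{equation}\label{eq:rep}
\X=\E\,u^{(1)}\otimes\cdots\otimes u^{(D)},\qquad \X_{(d)}=\E\,u^{(d)}(z^{(d)})\T .
\end{equation}

\subsection{Correlation with orthogonally decomposable tensors}

\begin{definition}
A tensor is ODEC if it equals $\sum_{i=1}^r\alpha_i\,f_i^{(1)}\otimes\cdots\otimes f_i^{(D)}$, where $r\ge0$, the weights $\alpha_i$ are positive, and $(f_i^{(d)})_{i\le r}$ is an orthonormal family for each $d$. For an arbitrary tensor $\X$, we set
\[
\|\X\|_o=\max\big\{\langle\X,\U\rangle\ :\ \U\text{ is ODEC with all weights equal to }1\big\}.
\]
\end{definition}

In other words, $\|\X\|_o$ is the largest diagonal sum that $\X$ can have after orthogonal changes of bases. This is the trace maximization criterion of \cite{MV}. The next elementary fact explains its role.

\begin{proposition}\label{prop:basic}
For all $\X$ and $d$ we have $\|\X\|_o\le\|\X_{(d)}\|_{S_1}\le\|\X\|_\pi$. On an ODEC tensor, these quantities equal the sum of the weights. Moreover, let $N$ be a norm which is invariant under orthogonal changes of bases in each mode and equals the sum of the weights on ODEC tensors. Then $\|\cdot\|_o\le N\le\|\cdot\|_\pi$.
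\end{proposition}

\begin{proof}
If $\U$ is ODEC with unit weights, then $\|\U_{(d)}\|\le1$, which gives the first inequality. Both upper bounds follow from the triangle inequality. For an ODEC tensor, the definitions give $\|\X\|_\pi\le\sum_i\alpha_i\le\|\X\|_o$.

Finally, choose bases in which $\|\X\|_o\le\sum_i|\X_{i,\dots,i}|$. Take independent uniform signs $s_i^{(d)}$ for $d<D$, and put $s_i^{(D)}=\prod_{d<D}s_i^{(d)}$. Multiplying the $i$th slice in mode $d$ by $s_i^{(d)}$, for all $i$ and $d$, and averaging leaves only the diagonal of $\X$. Hence $N(\X)\ge\sum_i|\X_{i,\dots,i}|$. \qed
\end{proof}

\section{Near equality of the two norms}

This section treats ratios close to one. We first study atoms for which each factor nearly determines the product of the others through a fixed isometry.

\subsection{A technical prerequisite: telling atoms apart}

For each $d$, fix a linear isometry $V_d$ from $\R^{n_d}$ into a Euclidean space $\widetilde Z_d$ containing $Z_d$. For an atom $x$, let
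\[
\gamma_d(x)=\|V_du^{(d)}(x)-z^{(d)}(x)\|,\qquad \gamma(x)=\Big(\sum_{d=1}^D\gamma_d(x)^2\Big)^{1/2}.
\]
We call $x$ \emph{good} if $\gamma(x)\le\gamma_0:=1/70$. The first lemma is a quantitative form of the scalar product proof of the no-cloning theorem \cite{WZ,Yuen}.

\begin{lemma}\label{lem:dich}
Let $x,y$ be good atoms and let $a_d=\langle u^{(d)}(x),u^{(d)}(y)\rangle$. One of the following holds:
\begin{enumerate}
\item[(i)] $|a_d|\le4\gamma_0$ for all $d$;
\item[(ii)] $|a_d|\ge1-6\gamma_0$ for all $d$, and $\prod_da_d>0$.
\end{enumerate}
Case (ii) defines an equivalence relation on good atoms. If (ii) holds and all the $a_d$ are positive, then
\begin{equation}\label{eq:close}
\Big(\sum_d\|u^{(d)}(x)-u^{(d)}(y)\|^2\Big)^{1/2}\le3\big(\gamma(x)+\gamma(y)\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $V_d$ preserves scalar products, $|a_d-\prod_{e\ne d}a_e|\le2\gamma_0$ for every $d$. Choose $d$ for which $\mu=|a_d|$ is largest. As $D\ge3$, we get $\mu(1-\mu)\le2\gamma_0$. If $\mu\le1/2$, this gives (i). Otherwise $\mu\ge1-4\gamma_0$. Then $\prod_{e\ne d}a_e$ has the sign of $a_d$ and has modulus at least $1-6\gamma_0$, which gives (ii).

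Suppose that the pairs $(x,y)$ and $(y,y')$ are in case (ii). The triangle inequality, applied after a choice of signs, gives $|\langle u^{(1)}(x),u^{(1)}(y')\rangle|\ge1-24\gamma_0>4\gamma_0$. So $(x,y')$ is in case (ii) as well.

For the last claim, let $h_d=\|u^{(d)}(x)-u^{(d)}(y)\|$, so that $h_d^2=2(1-a_d)$. We have
\[
\|z^{(d)}(x)-z^{(d)}(y)\|^2\ge2(1-a_{d+1}a_{d+2})=h_{d+1}^2+a_{d+1}h_{d+2}^2\ge\tfrac89\,(h_{d+1}^2+h_{d+2}^2).
\]
On the other hand, $\|z^{(d)}(x)-z^{(d)}(y)\|\le h_d+\gamma_d(x)+\gamma_d(y)$. Taking Euclidean norms over $d$ yields $\frac43\|h\|\le\|h\|+\gamma(x)+\gamma(y)$. \qed
\end{proof}

Small pairwise scalar products do not make a family close to an orthonormal one, since such a family can have exponentially many members. To go further we borrow a notion from quantum information.

\begin{definition}
A measurement on a Euclidean space is a family $M=(M_1,\dots,M_k)$ of positive semidefinite operators whose sum is the identity. Its error at the index $i$ and the unit vector $u$ is
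\[
\err(M,i,u)=\|(I-M_i)^{1/2}u\|=\big(1-\langle u,M_iu\rangle\big)^{1/2}.
\]
\end{definition}

Note that the error is a $1$-Lipschitz function of $u$. The next lemma is the key step. Its proof adds one atom at a time, and brings the errors back down after each addition so that they do not accumulate. Kitaev \cite{Kitaev} uses a scheme of this kind for approximate $C^*$-algebras. Estimate (\ref{eq:gentle}) below is a simple case of gentle measurement \cite{Winter}.

\begin{lemma}\label{lem:sep}
Let $x_1,\dots,x_k$ be good atoms, any two of which are in case (i) of Lemma \ref{lem:dich}, and write $u_i^{(d)}=u^{(d)}(x_i)$. There exist measurements $M^{(d)}$ on $\R^{n_d}$, $d=1,\dots,D$, such that
\begin{equation}\label{eq:sep}
\sum_{d=1}^D\err(M^{(d)},i,u_i^{(d)})^2\le4\gamma(x_i)^2,\qquad i=1,\dots,k.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Testing one index first.} Let $C$ be a measurement on $\R^{n_d}$, and drop the superscript $d$. For an index $j$, put $Q_j=I-u_ju_j\T$ and
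\[
C^{[j]}_i=Q_jC_iQ_j+\delta_{ij}\,u_ju_j\T .
\]
Then $C^{[j]}$ is a measurement. For $i\ne j$ we have $\|Q_ju_i-u_i\|\le4\gamma_0$, so that $\|C_i^{1/2}Q_ju_i\|\ge\|C_i^{1/2}u_i\|-4\gamma_0$. Therefore
\begin{equation}\label{eq:gentle}
\err(C^{[j]},j,u_j)=0,\qquad \err(C^{[j]},i,u_i)^2\le\err(C,i,u_i)^2+8\gamma_0\quad(i\ne j).
\end{equation}

\emph{Reducing the errors.} Suppose that we have measurements $M^{(d)}$ whose errors $\theta_i^{(d)}=\err(M^{(d)},i,u_i^{(d)})$ are all at most $1/\sqrt8$. We claim that measurements satisfying (\ref{eq:sep}) then exist.

Fix $d$, and let $B=M^{(d+1)}$ and $C=M^{(d+2)}$. Define a measurement on $Z_d$ by
\[
T_i=\sum_{j=1}^kB_j\otimes C_i^{[j]},
\]
acting as the identity on the remaining $D-3$ factors. Thus one factor proposes an index, and a second factor checks it and makes a new attempt if the check fails. By (\ref{eq:gentle}), and because $1/8+8\gamma_0\le1/4$,
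\begin{align*}
\err(T,i,z^{(d)}(x_i))^2
&=\sum_j\langle u_i^{(d+1)},B_ju_i^{(d+1)}\rangle\,\err(C^{[j]},i,u_i^{(d+2)})^2\\
&\le(\theta_i^{(d+1)})^2\big((\theta_i^{(d+2)})^2+8\gamma_0\big)\le\tfrac14(\theta_i^{(d+1)})^2 .
\end{align*}
Extend $T$ to $\widetilde Z_d$ by adding to $T_1$ the projection onto the orthogonal complement of $Z_d$. The operators $V_d\T T_iV_d$ form a measurement on $\R^{n_d}$. Its error at $i$ and $u_i^{(d)}$ is
\[
\err(T,i,V_du_i^{(d)})\le\tfrac12\theta_i^{(d+1)}+\gamma_d(x_i).
\]
Perform this replacement in all modes simultaneously. The new errors are again at most $1/\sqrt8$, so the operation can be repeated. At each step the vector $\theta_i=(\theta_i^{(d)})_d$ is replaced by a vector of norm at most $\frac12\|\theta_i\|+\gamma(x_i)$. The set of measurements is compact, and any limit point of the iteration satisfies (\ref{eq:sep}).

\emph{Induction on $k$.} For $k=1$, take $M_1^{(d)}=I$. Suppose that (\ref{eq:sep}) holds for $x_1,\dots,x_{k-1}$. Append $M_k^{(d)}=0$ and replace $M^{(d)}$ by $(M^{(d)})^{[k]}$. By (\ref{eq:gentle}), all squared errors are now at most $4\gamma_0^2+8\gamma_0\le1/8$. The claim above completes the induction. \qed
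\end{proof}

\subsection{Stability of the equality case}

\begin{theorem}\label{thm:stab}
Let $D\ge3$ and $\varepsilon\ge0$. Let $\X\in\R^{n_1\times\cdots\times n_D}$ satisfy $\|\X\|_*\ge(1-\varepsilon)\|\X\|_\pi$. Then there is an ODEC tensor $\Y$ of the same format such that
\begin{equation}\label{eq:dist}
\|\X-\Y\|_\pi\le70\,D\sqrt\varepsilon\,\|\X\|_\pi .
\end{equation}
Moreover, every tensor $\X$ of order $D$ satisfies
\begin{equation}\label{eq:lin}
\|\X\|_\pi-\|\X\|_*\ \le\ \|\X\|_\pi-\|\X\|_o\ \le\ 2\cdot10^4\,D\,\big(\|\X\|_\pi-\|\X\|_*\big).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality in (\ref{eq:lin}) follows from Proposition \ref{prop:basic}. For the rest, we may assume that $\|\X\|_\pi=1$ and use the representation (\ref{eq:rep}). Put $g=D(1-\|\X\|_*)$.

\emph{Step 1: grouping the atoms.} Let $V_d$ send the left singular vectors of $\X_{(d)}$ with nonzero singular value to the corresponding right singular vectors. Extend it to an isometry on $\R^{n_d}$, enlarging $Z_d$ if necessary. Then $\E\langle V_du^{(d)},z^{(d)}\rangle=\|\X_{(d)}\|_{S_1}$, whence
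\[
\E\,\gamma^2=2g .
\]
By Markov's inequality, the atoms which are not good have total probability at most $9800\,g$.

Split the good atoms of (\ref{eq:rep}) into the classes given by Lemma \ref{lem:dich}, and let $\alpha_1\ge\dots\ge\alpha_k>0$ be the probabilities of these classes. In class $i$, choose an atom $x_i$ that minimizes $\gamma$, and write $u_i^{(d)}=u^{(d)}(x_i)$. Changing the signs of an even number of factors of an atom affects neither its tensor product nor $\gamma$. We may therefore assume that $\langle u^{(d)}(x),u_i^{(d)}\rangle>0$ for all $d$ and all $x$ in class $i$. For such $x$, (\ref{eq:close}) gives
\begin{equation}\label{eq:inclass}
\sum_d\|u^{(d)}(x)-u_i^{(d)}\|^2\le36\,\gamma(x)^2 .
\end{equation}
Apply Lemma \ref{lem:sep} to $x_1,\dots,x_k$. The errors $\theta_i^{(d)}$ of the resulting measurements satisfy
\begin{equation}\label{eq:toterr}
\sum_i\alpha_i\sum_d(\theta_i^{(d)})^2\le4\sum_i\alpha_i\gamma(x_i)^2\le8g .
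\end{equation}

\emph{Step 2: bounding the number of classes.} Let $r=\min(k,n_1,\dots,n_D)$. If $r<k$, pick $d$ with $n_d=r$. For every $l\le k$,
\[
\sum_{i\le l}\big(1-(\theta_i^{(d)})^2\big)\le\sum_{i\le l}\operatorname{tr}M_i^{(d)}\le r,
\]
so $\sum_{i\le l}(\theta_i^{(d)})^2\ge\max(l-r,0)$. Since the $\alpha_i$ decrease, summation by parts gives $\sum_{i>r}\alpha_i\le\sum_i\alpha_i(\theta_i^{(d)})^2\le8g$. Let $K$ be the union of the first $r$ classes. In all cases, the probability $q$ of its complement satisfies
\[
q\le9808\,g .
\]

\emph{Step 3: orthogonalization.} Fix $d$, and let $A$ be the $n_d\times r$ matrix with columns $M_i^{(d)}u_i^{(d)}$. We have $AA\T\preceq\sum_i(M_i^{(d)})^2\preceq I$. Hence there are orthonormal vectors $f_1^{(d)},\dots,f_r^{(d)}$ with
\[
\sum_{i\le r}\alpha_i\langle f_i^{(d)},u_i^{(d)}\rangle\ge\sum_{i\le r}\alpha_i\langle M_i^{(d)}u_i^{(d)},u_i^{(d)}\rangle=\sum_{i\le r}\alpha_i\big(1-(\theta_i^{(d)})^2\big).
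\]
By (\ref{eq:toterr}), $\sum_{i\le r}\alpha_i\sum_d\|f_i^{(d)}-u_i^{(d)}\|^2\le16g$. For $x$ in class $i\le r$, put $\Delta(x)^2=\sum_d\|u^{(d)}(x)-f_i^{(d)}\|^2$. Minkowski's inequality and (\ref{eq:inclass}) give
\[
\E\big[\Delta^2\mathbf 1_K\big]\le\big(\sqrt{72g}+\sqrt{16g}\big)^2\le160\,g .
\]

\emph{Step 4: conclusion.} Let $\Y=\sum_{i\le r}\alpha_if_i^{(1)}\otimes\cdots\otimes f_i^{(D)}$. Replacing one factor at a time, we get for $x$ in class $i\le r$
\[
\Big\|\bigotimes_du^{(d)}(x)-\bigotimes_df_i^{(d)}\Big\|_\pi\le\sum_d\|u^{(d)}(x)-f_i^{(d)}\|\le\sqrt D\,\Delta(x).
\]
Since $q\le\sqrt q$, $g\le D\varepsilon$ and $D\ge3$, it follows that
\[
\|\X-\Y\|_\pi\le q+\sqrt{160Dg}\le\big(\sqrt{9808/3}+\sqrt{160}\big)D\sqrt\varepsilon\le70D\sqrt\varepsilon .
\]

Now let $\U=\sum_{j\le r}f_j^{(1)}\otimes\cdots\otimes f_j^{(D)}$, and consider again $x$ in class $i\le r$. The inequality $\prod_dc_d\ge1-\sum_d(1-c_d)$ holds for $c_d\in[-1,1]$, and it gives $\prod_d\langle f_i^{(d)},u^{(d)}\rangle\ge1-\Delta^2/2$. By the Cauchy--Schwarz and Bessel inequalities,
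\[
\sum_{j\ne i}\prod_d|\langle f_j^{(d)},u^{(d)}\rangle|\le\|u^{(1)}-f_i^{(1)}\|\,\|u^{(2)}-f_i^{(2)}\|\le\Delta^2/2 .
\]
Thus $\langle\U,\bigotimes_du^{(d)}\rangle$ is at least $1-\Delta^2$ on $K$, and it is at least $-1$ everywhere. Consequently
\[
\|\X\|_o\ge\langle\X,\U\rangle\ge1-2q-160g\ge1-2\cdot10^4g .
\]
This is the second inequality in (\ref{eq:lin}). \qed
\end{proof}

Taking $\varepsilon=0$ and recalling Proposition \ref{prop:basic}, we obtain the equality case.

\begin{corollary}\label{cor:eq}
A tensor of order $D\ge3$ satisfies $\|\X\|_*=\|\X\|_\pi$ if and only if it is ODEC.
\end{corollary}

\begin{proposition}
The power of $\varepsilon$ in (\ref{eq:dist}) cannot be increased, and the factor $2\cdot10^4D$ in (\ref{eq:lin}) cannot be replaced by a number smaller than $D$.
\end{proposition}

\begin{proof}
For $0<t\le\pi/2$, consider in $\R^{2\times\cdots\times2}$ the tensor
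\[
\X=e_1^{\otimes D}+(\sin t\;e_1+\cos t\;e_2)\otimes e_2^{\otimes(D-1)} .
\]
We have $\sigma^{(d)}(\X)=(1,1)$ for $d\ge2$, so $\|\X\|_\pi=2$. The singular values in mode one are $\cos(t/2)\pm\sin(t/2)$. Hence $\|\X\|_*=2(1-\varepsilon)$ with $D\varepsilon=1-\cos(t/2)$. The bound $\|\X\|_o\le\|\X_{(1)}\|_{S_1}=2(1-D\varepsilon)$ proves the second assertion.

An ODEC tensor $\Y$ has the same singular values in modes one and two. Mirsky's inequality $\|\sigma(A)-\sigma(B)\|_1\le\|A-B\|_{S_1}$ then gives
\[
2\|\X-\Y\|_\pi\ge\|\sigma^{(1)}(\X)-\sigma^{(2)}(\X)\|_1=2\sin(t/2)\ge2\sqrt{D\varepsilon}.
\]
Letting $t\to0$ proves the first assertion. \qed
\end{proof}

\section{The threshold for tensors of order three}

By (\ref{eq:lin}), a ratio $\|\X\|_*/\|\X\|_\pi$ close enough to one keeps $\|\X\|_o/\|\X\|_\pi$ away from zero. For cubic tensors of order three, we can say exactly how large the ratio has to be.

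\begin{theorem}\label{thm:thr}
(a) Let $\varepsilon>0$ and $\X\in\R^{n\times n\times n}$. Then
\[
\|\X\|_*\ge\Big(\frac{2\sqrt2}3+\varepsilon\Big)\|\X\|_\pi\quad\Longrightarrow\quad\|\X\|_o\ge e^{-25/\varepsilon^2}\,\|\X\|_\pi .
\]
(b) For every integer $L\ge1$ and $n=2^{L+1}-2$, there is a symmetric $\X\in\R^{n\times n\times n}$ with
\[
\|\X\|_*>\frac{2\sqrt2}3\,\|\X\|_\pi\qquad\text{and}\qquad\|\X\|_o\le\frac{55}{\sqrt L}\,\|\X\|_\pi .
\]
\end{theorem}

We will use the following result of Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS}.

\begin{theorem}\label{thm:mss}
Let $R$ be a positive integer, and let $b_1,\dots,b_m$ be vectors with $\sum_jb_jb_j\T=I$ and $\|b_j\|^2\le\delta$ for all $j$. Then $\{1,\dots,m\}$ can be partitioned into $R$ sets $J$, each satisfying $\|\sum_{j\in J}b_jb_j\T\|\le(R^{-1/2}+\delta^{1/2})^2$.
\end{theorem}

The same holds when $\sum_jb_jb_j\T\preceq I$, as one sees by adding short vectors.

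Until the end of the proof of (a), we assume that $\|\X\|_\pi=1$ and fix a representation (\ref{eq:rep}). After orthogonal changes of bases,
\[
\E\,u^{(d)}(u^{(d)})\T=\operatorname{diag}(\lambda_1^{(d)},\dots,\lambda_n^{(d)}),\qquad\sum_i\lambda_i^{(d)}=1 .
\]
If $\lambda_i^{(d)}=0$, the $i$th coordinate of $u^{(d)}$ vanishes identically, and we omit such indices from all sums. The link between $\|\X\|_*$ and $\|\X\|_o$ is the quantity
\[
\Lambda=\sum_{i,j,k}\frac{\X_{ijk}^2}{\max(\lambda_i^{(1)},\lambda_j^{(2)},\lambda_k^{(3)})}.
\]

\begin{proposition}\label{prop:round}
We have $\Lambda\le1500\,\|\X\|_o$.
\end{proposition}

\begin{proof}
For $t>0$, let $a^{(d)}(t)$ be obtained from $u^{(d)}$ by setting to zero the coordinates $i$ with $\lambda_i^{(d)}>t$. Put
\[
\Y=\int_0^\infty\E\,a^{(1)}(t)\otimes a^{(2)}(t)\otimes a^{(3)}(t)\,\frac{dt}{t^2}.
\]
Since $\int_\lambda^\infty t^{-2}dt=1/\lambda$, we have $\langle\X,\Y\rangle=\Lambda$ and $\int_0^\infty\E\,a^{(d)}(t)a^{(d)}(t)\T\,t^{-2}dt\preceq I$. The vectors $a^{(d)}(t)$ are piecewise constant in $t$ and vanish for small $t$. So $\Y$ is a finite sum
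\[
\Y=\sum_jm_j\,a_j^{(1)}\otimes a_j^{(2)}\otimes a_j^{(3)},\qquad m_j>0,\qquad\sum_jm_j\,a_j^{(d)}(a_j^{(d)})\T\preceq I,
\]
in which $h_j=\max_d\|a_j^{(d)}\|$ belongs to $(0,1]$. Replacing $a_j^{(d)}$ by $a_j^{(d)}/h_j$ and $m_j$ by $m_jh_j^3$ preserves these relations, so we may assume that $h_j=1$.

Let $R$ be a positive integer, and let $\Y_R$ be obtained by replacing $m_j$ with $\lfloor Rm_j\rfloor/R$. After repeating terms, all the coefficients of $\Y_R$ equal $1/R$. The concatenated vectors $b_j=(a_j^{(1)},a_j^{(2)},a_j^{(3)})\in\R^{3n}$ then satisfy
\[
1\le\|b_j\|^2\le3,\qquad\sum_jb_jb_j\T\preceq3R\,I .
\]
Apply Theorem \ref{thm:mss} to the vectors $b_j/\sqrt{3R}$, with $\delta=1/R$. We obtain $R$ sets $J$, each with $\sum_{j\in J}b_jb_j\T\preceq12I$. Taking traces gives $|J|\le36n$, so $J$ splits into $36$ groups of at most $n$ indices.

For such a group $G$, the three matrices $(a_j^{(d)})_{j\in G}$ have at most $n$ columns and norm at most $\sqrt{12}$. Maximizing over one matrix at a time, we get
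\[
\Big\langle\X,\sum_{j\in G}a_j^{(1)}\otimes a_j^{(2)}\otimes a_j^{(3)}\Big\rangle\le12^{3/2}\|\X\|_o .
\]
Hence $\langle\X,\Y_R\rangle\le36\cdot12^{3/2}\|\X\|_o\le1500\|\X\|_o$, and we let $R\to\infty$. \qed
\end{proof}

The constant $2\sqrt2/3$ comes from a scalar inequality.

\begin{lemma}\label{lem:scalar}
For $d=1,2,3$, let $(p_s^{(d)})_{1\le s\le S}$ and $(q_s^{(d)})_{1\le s\le S}$ be nonnegative sequences, with partial sums $F_s^{(d)}$ and $H_s^{(d)}$ respectively. Assume that $F_S^{(d)}=1$, and that
\begin{equation}\label{eq:constraint}
H_s^{(d)}\le F_s^{(d+1)}F_s^{(d+2)}-p_s^{(d+1)}p_s^{(d+2)}\qquad\text{for all }s\text{ and }d .
\end{equation}
Then $\frac13\sum_d\sum_s(p_s^{(d)}q_s^{(d)})^{1/2}\le2\sqrt2/3$.
\end{lemma}

\begin{proof}
Extend $F^{(d)}$ and $H^{(d)}$ to $[0,S]$ by linear interpolation, with value $0$ at $0$. On $[s-1,s]$ the product $F^{(d+1)}F^{(d+2)}$ is convex, and the right-hand side of (\ref{eq:constraint}) is the value at $s$ of its tangent line at $s-1$. The affine function $H^{(d)}$ lies below this line at both endpoints. Hence $H^{(d)}\le F^{(d+1)}F^{(d+2)}$ on all of $[0,S]$.

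Let $F$ and $H$ be the averages of these functions over $d$. Then $H\le F^2\le1$. By the Cauchy--Schwarz inequality, the sum to be bounded is at most $\int\sqrt{F'H'}$, and we may restrict this integral to the set where $H>0$. On that set $F^{1/2}H^{-1/4}\ge1$, so
\[
\int\sqrt{F'H'}\le\Big(\int F^{1/2}F'\Big)^{1/2}\Big(\int H^{-1/4}H'\Big)^{1/2}\le\Big(\frac23\cdot\frac43\Big)^{1/2}=\frac{2\sqrt2}3 .
\]
\qed
\end{proof}

To apply the lemma, we cut the numbers $\lambda_i^{(d)}$ at randomly shifted thresholds. Averaging over spectral thresholds is a device that goes back to Connes \cite{Connes}.

\begin{proposition}\label{prop:scales}
For every $W>0$,
\[
\|\X\|_*\le\frac{2\sqrt2}3+\frac{1+\sqrt2}{\sqrt W}+e^{W/2}\sqrt\Lambda .
\]
\end{proposition}

\begin{proof}
For $\xi\in[0,1]$ and integers $s\ge0$, let $\tau_s=e^{-W(s-\xi)}$. In mode $d$, say that the index $i$ has level $s\ge1$ if $\tau_s<\lambda_i^{(d)}\le\tau_{s-1}$. Let $E_s^{(d)}$ be the span of the basis vectors of level $s$, and put
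\[
\kappa_d=\sum_s\tau_s\dim E_s^{(d)} .
\]
If $\xi$ is uniform and $s$ is the level of $i$, then $\tau_s/\lambda_i^{(d)}=e^{-WU}$ with $U$ uniform on $[0,1]$. So the mean of $\kappa_d$ is at most $1/W$. We fix $\xi$ such that $\frac13\sum_d\kappa_d\le1/W$.

Subscripts $s$, ${\le}s$ and ${>}s$ will indicate the corresponding levels, both for subspaces and for components of vectors. Set $p_s^{(d)}=\|u_s^{(d)}\|^2$. For random vectors $a$ and $b$, the Cauchy--Schwarz inequality bounds the squared norm of the $i$th row of $\E\,ab\T$ by $\E a_i^2\,\|\E\,bb\T\|$. Therefore
\begin{equation}\label{eq:cov}
\|\E\,ab\T\|_{S_1}^2\le\operatorname{rank}(\E\,ab\T)\cdot\E\|a\|^2\cdot\|\E\,bb\T\| .
\end{equation}

We estimate $\|\X_{(1)}\|_{S_1}$. Write $u,v,w$ for the three factors of the random atom, $z=v\otimes w$ and $\nu_s=\dim E_s^{(1)}$. Let $G_s$ be the orthogonal complement of $E_s^{(2)}\otimes E_s^{(3)}$ in $E_{\le s}^{(2)}\otimes E_{\le s}^{(3)}$. These spaces increase with $s$. Denoting orthogonal projections by $\Pi$, we have for each $s$
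\[
z=v_s\otimes w_s+b_s+\Pi_{G_s}z,\qquad b_s=v_{>s}\otimes w+v_{\le s}\otimes w_{>s}.
\]
Inserting this in $\X_{(1)}=\sum_s\E\,u_sz\T$ splits the matrix into three parts.

\emph{First part.} The matrix $A=\sum_s\E\,u_s(v_s\otimes w_s)\T$ retains the entries $\X_{ijk}$ whose three indices have the same level. For these entries, $\max(\lambda_i^{(1)},\lambda_j^{(2)},\lambda_k^{(3)})\le e^W\lambda_i^{(1)}$. If $A_i$ denotes the $i$th row, then
\[
\|A\|_{S_1}\le\sum_i\|A_i\|\le\Big(\sum_i\frac{\|A_i\|^2}{\lambda_i^{(1)}}\Big)^{1/2}\le e^{W/2}\sqrt\Lambda .
\]

\emph{Second part.} The two terms of $b_s$ lie in fixed, mutually orthogonal subspaces. Each has second moment matrix at most $\tau_sI$; for instance, $\E(v_{>s}v_{>s}\T\otimes ww\T)\preceq(\E\,v_{>s}v_{>s}\T)\otimes I$. Thus $\|\E\,b_sb_s\T\|\le2\tau_s$, and (\ref{eq:cov}) gives
\[
\sum_s\|\E\,u_sb_s\T\|_{S_1}\le\sum_s\big(2\tau_s\nu_s\,\E\|u_s\|^2\big)^{1/2}\le\sqrt{2\kappa_1}.
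\]

\emph{Third part.} Let $B_s=\E\,u_s(\Pi_{G_s}z)\T$. Let $R_s\subset G_s$ be the span of the rows of $B_1,\dots,B_s$, with $R_0=\{0\}$. The orthogonal complement of $R_{s-1}$ in $R_s$ has dimension at most $\nu_s$, and we let $\zeta_s$ be the projection of $z$ onto it. Then $B_s=B_s\Pi_{R_s}=\sum_{t\le s}\E\,u_s\zeta_t\T$, so that
\[
\sum_sB_s=\sum_s\E\,u_s\zeta_s\T+\sum_t\E\,u_{>t}\zeta_t\T .
\]
By (\ref{eq:cov}) with $a=\zeta_t$ and $b=u_{>t}$, the last sum has nuclear norm at most
\[
\sum_t\big(\nu_t\tau_t\,\E\|\zeta_t\|^2\big)^{1/2}\le\sqrt{\kappa_1}.
\]
The first sum has nuclear norm at most $\E\sum_s(p_s^{(1)}q_s^{(1)})^{1/2}$, where $q_s^{(1)}=\|\zeta_s\|^2$. For every atom,
\[
\sum_{t\le s}q_t^{(1)}=\|\Pi_{R_s}z\|^2\le\|\Pi_{G_s}z\|^2=\|v_{\le s}\|^2\|w_{\le s}\|^2-\|v_s\|^2\|w_s\|^2,
\]
which is (\ref{eq:constraint}) for $d=1$.

The other two modes are treated in the same way. We obtain random sequences $q^{(d)}$ which satisfy (\ref{eq:constraint}) and
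\[
\|\X_{(d)}\|_{S_1}\le\E\sum_s(p_s^{(d)}q_s^{(d)})^{1/2}+(1+\sqrt2)\sqrt{\kappa_d}+e^{W/2}\sqrt\Lambda .
\]
It remains to average over $d$ and to apply Lemma \ref{lem:scalar} to each atom. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:thr}]
(a) Take $W=24/\varepsilon^2$, so that $(1+\sqrt2)/\sqrt W\le\varepsilon/2$. Propositions \ref{prop:round} and \ref{prop:scales} give
\[
\|\X\|_o\ge\frac{\Lambda}{1500}\ge\frac{\varepsilon^2}{6000}\,e^{-24/\varepsilon^2}.
\]
The hypothesis forces $\varepsilon\le1-2\sqrt2/3<1/17$, and in this range $\varepsilon^2/6000\ge e^{-1/\varepsilon^2}$.

(b) Index an orthonormal basis $(e_\omega)$ of $\R^n$ by the binary words $\omega$ of lengths $1,\dots,L$. Write $\omega|s$ for the prefix of $\omega$ of length $s$. For a uniformly random word $x$ of length $L$, define
\[
u=\frac1{\sqrt L}\sum_{s=1}^Le_{x|s},\qquad\X=\E\,u\otimes u\otimes u .
\]
Clearly $\|\X\|_\pi\le1$. For a word $\omega$ of length $s$, set
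\[
Ve_\omega=\frac1{\sqrt{2s-1}}\sum_{\max(t,t')=s}e_{\omega|t}\otimes e_{\omega|t'} .
\]
These are unit vectors with disjoint supports, so $V$ is an isometry. By symmetry of $\X$ and strict concavity of the square root,
\[
\|\X\|_*=\|\X_{(1)}\|_{S_1}\ge\E\langle Vu,u\otimes u\rangle=L^{-3/2}\sum_{s=1}^L\sqrt{2s-1}>L^{-3/2}\int_0^L\sqrt{2y}\,dy=\frac{2\sqrt2}3 .
\]

Next, $\X$ is the sum over $(s_1,s_2,s_3)$ of the tensors $L^{-3/2}\,\E\,e_{x|s_1}\otimes e_{x|s_2}\otimes e_{x|s_3}$. Let $a$ and $b$ be the smallest and the largest of $s_1,s_2,s_3$, and matricize this tensor in a mode $d$ with $s_d=a$. There are $2^a$ nonzero rows, with disjoint supports, and each has $2^{b-a}$ nonzero entries equal to $L^{-3/2}2^{-b}$. The nuclear norm of this matrix is therefore $L^{-3/2}2^{-(b-a)/2}$. There are $L$ triples with $a=b$, and at most $6kL$ triples with $b-a=k\ge1$. By Proposition \ref{prop:basic} and the triangle inequality,
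\[
\|\X\|_o\le L^{-1/2}\Big(1+6\sum_{k\ge1}k\,2^{-k/2}\Big)\le51\,L^{-1/2}.
\]
Since $\|\X\|_\pi\ge\|\X\|_*>2\sqrt2/3$, this proves (b). \qed
\end{proof}

\begin{remark}
There is no positive threshold for the latent nuclear norm \cite{TS}, defined by $\|\X\|_{\rm lat}=\min\{\sum_d\|\X^d_{(d)}\|_{S_1}:\X=\X^1+\X^2+\X^3\}$. Indeed, assign each entry $\X_{ijk}$ to a mode which attains the maximum in the definition of $\Lambda$. The row estimate used for the first part above then gives $\|\X\|_{\rm lat}\le\sqrt{3\Lambda}$. By Proposition \ref{prop:round} and homogeneity, every $\X\in\R^{n\times n\times n}$ satisfies
\[
\|\X\|_{\rm lat}^2\le4500\,\|\X\|_o\,\|\X\|_\pi .
\]
\end{remark}

\begin{remark}
We do not claim that the function $e^{-25/\varepsilon^2}$ is optimal. In particular, we do not know whether $3\|\X\|_*\le2\sqrt2\,\|\X\|_\pi+(3-2\sqrt2)\|\X\|_o$ holds on $\R^{n\times n\times n}$. By Theorem \ref{thm:thr}(b) and the ODEC case, neither constant in such an inequality could be decreased.
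\end{remark}

\section{Application to tensor recovery with linear measurements}

Let $\Phi:\R^{n_1\times\cdots\times n_D}\to\R^m$ be any linear map, and let $y\in\R^m$ and $\eta\ge0$ be such that the constraint $\|\Phi(\X)-y\|\le\eta$ is feasible. Consider the values
\begin{align}
v_*&=\min\{\|\X\|_*\ :\ \|\Phi(\X)-y\|\le\eta\},\label{eq:P1}\\
v_\pi&=\min\{\|\X\|_\pi\ :\ \|\Phi(\X)-y\|\le\eta\}.\label{eq:P2}
\end{align}
Program (\ref{eq:P1}) is the one posed in \cite{CW}. It is a tractable relaxation of program (\ref{eq:P2}), whose noiseless form is studied in \cite{CWsensing}. Our results describe when this relaxation is tight.

\begin{corollary}
We have $v_*=v_\pi$ if and only if (\ref{eq:P1}) has an ODEC solution. If $v_*\ge(1-\varepsilon)v_\pi$, then for every solution $\hat\X$ of (\ref{eq:P2}) there is an ODEC tensor $\Y$ with $\|\hat\X-\Y\|_\pi\le70D\sqrt\varepsilon\,v_\pi$.
\end{corollary}

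\begin{proof}
Every solution $\hat\X$ of (\ref{eq:P2}) satisfies
\begin{equation}\label{eq:chain}
v_*\le\|\hat\X\|_*\le\|\hat\X\|_\pi=v_\pi .
\end{equation}
The second assertion therefore follows from Theorem \ref{thm:stab}. If $v_*=v_\pi$, then $\hat\X$ solves (\ref{eq:P1}), and it is ODEC by Corollary \ref{cor:eq}. Conversely, an ODEC solution $\Y$ of (\ref{eq:P1}) gives $v_\pi\le\|\Y\|_\pi=\|\Y\|_*=v_*$. \qed
\end{proof}

In the format $n\times n\times n$, suppose that a nonzero solution $\hat\X$ of (\ref{eq:P2}) satisfies $\|\hat\X\|_o\le\delta\|\hat\X\|_\pi$ for some $0<\delta<1$. Then (\ref{eq:chain}) and Theorem \ref{thm:thr}(a) show that, whatever the dimension and the measurements,
\[
\frac{v_*}{v_\pi}\le\frac{2\sqrt2}3+\frac5{\sqrt{\log(1/\delta)}}.
\]

\end{document}
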